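# Worst-Case Errors of Variational Inference via Interpolation & Re-Weighting: Belief Propagation, Mean-Field and Tree-Re-Weighted Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Belief Propagation (BP), Mean-Field (MF) and Tree Re-Weighted (TRW) approximations replace the partition function $Z$ of a graphical model by the optimum of a variational problem. We ask how large their error can be on $n$ variables when neither the graph nor the interaction strength is restricted. For ferromagnetic Ising models with non-negative fields we settle the question for all three:
$$Z\le 2^{n/2}Z_{MF},\qquad Z\le 2^{n/3}Z_{BP},\qquad Z_{TRW}\le e^{\kappa n}Z,$$
where $\kappa\approx0.149$ is explicit. None of the three bases can be lowered. The MF bound also holds for fields of arbitrary signs. For every pair-wise model with $q$ labels, attractive or not, we prove $Z\le q^{8n/21}Z_{BP}$, while disjoint triangles show that the exponent cannot be less than $7n/21$. The best earlier bound of this kind known to us is $2^{n-2}$, for binary models.

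## 1 Introduction

A pair-wise graphical model describes a distribution on many variables by factors placed on the nodes and edges of a graph. Likelihoods and marginals require its normalization $Z$, which is #P-hard to compute even for ferromagnets (Jerrum & Sinclair, 1993). Three variational estimates are standard (Wainwright & Jordan, 2008): (a) MF, a lower bound; (b) TRW, an upper bound (Wainwright et al., 2005); and (c) the Bethe approximation behind BP (Yedidia et al., 2005), a lower bound when the model is binary and attractive (Ruozzi, 2012).

We study the worst-case accuracy of these estimates. For the permanent, the corresponding question has a sharp answer: the Bethe estimate can be too small by a factor $2^{n/2}$ and no more (Anari & Rezaei, 2019). For pair-wise models, the failures of the Bethe estimate have been examined in detail (Weller et al., 2014), but to our knowledge the worst-case factor has remained unknown, even for ferromagnets. All our statements concern global optima of the variational problems. For ferromagnets with non-negative fields, suitably initialized BP and MF iterations converge to these optima (Koehler, 2019).

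### 1.1 Relation to Prior Work

- The closest result is due to Weller & Jebara (2014). If deleting $k$ nodes makes a binary pair-wise model acyclic, then $Z\le2^kZ_{BP}$. On the complete graph this gives $2^{n-2}$, essentially the factor $2^n$ achieved by the single heaviest configuration. Weller & Domke (2016) study the same clamping operation for MF and TRW.
- The MF bounds of Jain et al. (2018, 2019) depend on a norm of the interaction matrix. They are strong for weak, dense interactions and become vacuous as the interactions grow. Dembo & Montanari (2010) prove asymptotic exactness of BP for ferromagnets on locally tree-like graphs. Cosson & Shah (2021) bound the ratio of a TRW estimate to $\log Z$, so their additive guarantee grows with the potentials.
- Random conditioning is the standard way to reduce pair-wise dependence (Montanari, 2008; Raghavendra & Tan, 2012), and Jain et al. (2019) apply it to MF. Entropy as a function of the revealed fraction is familiar from coding theory (Méasson et al., 2008). We use all revealed fractions at once, through a differential inequality.
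- Our other ingredients are the spanning-tree bound of Wainwright et al. (2005), graph covers (Vontobel, 2013), and the sorting of copies of an attractive model (Ruozzi, 2012).

### 1.2 Contribution of This Work

- Theorem 3.1 gives $Z\le q^{8n/21}Z_{BP}$ for all pair-wise models.
- Theorem 4.1 gives the sharp factor $2^{n/3}$ for BP on ferromagnets with non-negative fields.
- Theorem 5.1 gives the sharp factor $2^{n/2}$ for MF on attractive models with arbitrary fields.
- Theorem 6.1 gives the sharp base $e^\kappa\approx1.16$ for TRW on ferromagnets with non-negative fields. In zero field, the same constant is the worst-case error per node of the Chow–Liu tree.

Section 7 gives the extremal models. We do not determine the exact BP exponent outside the ferromagnetic class. There, including attractive models with mixed fields, we only place it between $7/21$ and $8/21$.

## 2 Technical Preliminaries

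### 2.1 Pair-wise and Ising Models

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$, and let each $x_a$ take $q$ values. Real potentials define
$$\theta(x)=\sum_a\theta_a(x_a)+\sum_{\{a,b\}\in E}\theta_{ab}(x_a,x_b),\qquad Z=\sum_xe^{\theta(x)},\qquad \mu(x)=e^{\theta(x)}/Z.$$
We write $X$ for a sample from $\mu$, $H$ for entropy and $I$ for mutual information. Logarithms are natural unless marked otherwise.

An Ising model has $x_a=\pm1$ and $\theta(x)=\sum J_{ab}x_ax_b+\sum h_ax_a$. We call it *attractive* if $J\ge0$, and a *ferromagnet* if also $h\ge0$. The *ghost graph* $G^+$ adds a node $g$ and edges $\{a,g\}$ with $J_{ag}=h_a$. The zero-field model on $G^+$ has partition function $2Z$.

### 2.2 Variational Formulations

For every distribution $\nu$,
$$\log Z\ge\mathbb E_\nu\theta+H(\nu),\qquad\text{with equality at }\nu=\mu.\tag{1}$$
*Beliefs* $\tau$ are node distributions $\tau_a$ together with edge distributions $\tau_{ab}$ whose marginals are $\tau_a$ and $\tau_b$. Let $\langle\theta,\tau\rangle$ be the sum of the expected potentials. For edge weights $\rho\ge0$, put
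$$\log Z_\rho=\max_\tau\Big[\langle\theta,\tau\rangle+\sum_aH(\tau_a)-\sum_{e\in E}\rho_eI(\tau_e)\Big].\tag{2}$$
The choice $\rho\equiv1$ defines $Z_{BP}$. Restricting to $\tau_{ab}=\tau_a\otimes\tau_b$ defines $Z_{MF}$. The minimum of $Z_\rho$ over the *forest polytope*, the convex hull of the indicator vectors of forests, defines $Z_{TRW}$. For attractive models the results cited above give $Z_{MF}\le Z_{BP}\le Z\le Z_{TRW}$.

### 2.3 Results Used Without Proof

- **(F1)** A vector $\rho\ge0$ lies in the forest polytope if and only if $\sum_{e\subseteq U}\rho_e\le|U|-1$ for every non-empty node set $U$ (Edmonds, 1971).
- **(F2)** In a ferromagnet, each moment $\mathbb E\prod_{a\in A}X_a$ is non-negative and is non-decreasing in every $J_e$ and $h_a$ (Griffiths, 1967; Kelly & Sherman, 1968).
- **(F3)** An $M$-cover replaces each node by $M$ copies and each edge by a perfect matching between the copies, keeping the potentials. If $\bar Z_M$ is the average partition function of the $M$-covers, then $Z_{BP}=\limsup_M\bar Z_M^{1/M}$ (Vontobel, 2013).

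## 3 Belief Propagation on Arbitrary Pair-wise Models

We interpolate between revealing no variables and revealing all of them. The second derivative of the revealed entropy is a sum of pair-wise mutual informations, so it controls the last term of Eq. (2).

**Theorem 3.1.** [Universal Bound] For every pair-wise model,
$$\log Z-\log Z_{BP}\le\frac8{21}\sum_aH(X_a).$$
In particular, $Z\le q^{8n/21}Z_{BP}$.

*Proof.* Let $S$ contain each node independently with probability $t$, and put $\varphi(t)=\mathbb E_SH(X_S)$. This is a polynomial with $\varphi(0)=0$ and $\varphi(1)=H(\mu)$. Differentiating in each inclusion probability gives
$$\varphi'(t)=\sum_a\mathbb E_SH(X_a\mid X_{S\setminus\{a\}}),\qquad \varphi''(t)=-2\sum_{a<b}\mathbb E_SI(X_a;X_b\mid X_{S\setminus\{a,b\}})\le0.$$
Write $Y=\varphi'(0)=\sum_aH(X_a)$ and $c=\log Z_{BP}-\mathbb E_\mu\theta$. By Eq. (1), the quantity to be bounded is $\varphi(1)-c$.

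For every $S$ and every value of $X_S$, the conditional marginals of $\mu$ are valid beliefs. Insert them in Eq. (2) and average. Extending the sum over edges to all pairs only lowers the result, so
$$c\ge\sum_a\mathbb E_SH(X_a\mid X_S)-\sum_{a<b}\mathbb E_SI(X_a;X_b\mid X_S).$$
A term vanishes when one of its nodes lies in $S$. Therefore
$$(1-t)\varphi'(t)+\tfrac12(1-t)^2\varphi''(t)\le c\qquad\text{for all }t\in[0,1].\tag{3}$$
At $t=1$ this gives $c\ge0$. For $t<1$ it reads
$$\frac{d}{dt}\frac{\varphi'(t)}{(1-t)^2}\le\frac{2c}{(1-t)^4}.$$
Integrating from $0$ and writing $B=2c/3$, we obtain
$$\varphi'(1-s)\le(Y-B)s^2+B/s,\qquad 0<s\le1.$$
Fix $\sigma\in(0,1)$. Use this bound for $s\ge\sigma$, and use $\varphi'(1-s)\le\varphi'(1-\sigma)$ for $s<\sigma$. Integration over $s$ gives
$$\varphi(1)\le(Y-B)\frac{1+2\sigma^3}{3}+B\Big(1+\log\frac1\sigma\Big).$$
With $\sigma^3=1/14$ and $c=3B/2$,
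$$\varphi(1)-c\le\frac8{21}Y+\frac B3\Big(\log14-\frac{37}{14}\Big).$$
The last term is non-positive, since $B\ge0$ and $\log14<2.64<37/14$. ∎

## 4 Belief Propagation on Ferromagnets

**Theorem 4.1.** [Sharp Bound for BP] Every ferromagnet satisfies $Z\le2^{n/3}Z_{BP}$.

Adding a constant to $\theta$ does not change $Z/Z_{BP}$. In this section we normalize the all-plus configuration to have weight 1. With $x_g=+1$, the weight of $x$ is then $\prod_ew_e(x)$ over the edges of $G^+$. Here $w_e=1$ if the endpoints of $e$ agree, and $w_e=\varepsilon_e:=e^{-2J_e}$ otherwise.

Define the *strength* $y_e\in[0,1)$ of an edge by
$$2^{-y_e}=(1+\varepsilon_e)/2.$$
It increases with $J_e$. For $W\subseteq V$, let $y(W)$ be the total strength of the edges inside $W\cup\{g\}$.

**Lemma 4.2.** [Lower Bound] Every ferromagnet satisfies $Z_{BP}\ge2^{n-y(V)}$.

*Proof.* Write $w_{ab}=\frac{1+\varepsilon_{ab}}2+\frac{1-\varepsilon_{ab}}2x_ax_b$ and expand the product. All coefficients are non-negative, and every monomial has a non-negative sum over $x$. Keeping only the product of the constant terms gives $Z\ge2^{n-y(V)}$. An $M$-cover is a ferromagnet with $Mn$ nodes and total strength $My(V)$. Apply this bound to each cover and use (F3). ∎

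**Lemma 4.3.** [Re-Weighting One Edge] Let $0<y<1$, $\varepsilon=2^{1-y}-1$ and $\rho=2y/(2+y)$. Then
$$\Big(\frac{1+\varepsilon^{1/\rho}}2\Big)^{\rho}\le2^{-2y/3}.$$

*Proof.* See Appendix A. ∎

**Lemma 4.4.** [Upper Bound] If $y(W)\le|W|$ for all $W\subseteq V$, then $Z\le2^{n-2y(V)/3}$.

*Proof.* Discard edges of strength zero. Set $\rho_e=r(y_e)$, where $r(y)=2y/(2+y)$ is increasing and concave with $r(0)=0$.

Let $U$ be a set of $s\ge2$ nodes of $G^+$. The edges inside $U$ have total strength at most $y(U\setminus\{g\})\le s$. Counting non-edges as having strength zero, the mean strength of the $\binom s2$ pairs is at most $2/(s-1)$. Jensen's inequality gives
$$\sum_{e\subseteq U}\rho_e\le\binom s2\,r\Big(\frac2{s-1}\Big)=s-1.$$
By (F1), $\rho=\sum_F\pi_F\mathbf 1_F$ for a distribution $\pi$ on the forests of $G^+$.

Take $x$ uniform on $\{\pm1\}^{V\cup\{g\}}$. Along a forest, the products $x_ax_b$ are independent uniform signs. Hölder's inequality therefore gives
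$$2^{-n}Z=\mathbb E\prod_F\Big(\prod_{e\in F}w_e^{1/\rho_e}\Big)^{\pi_F}\le\prod_F\Big(\prod_{e\in F}\frac{1+\varepsilon_e^{1/\rho_e}}2\Big)^{\pi_F}=\prod_e\Big(\frac{1+\varepsilon_e^{1/\rho_e}}2\Big)^{\rho_e}.$$
Now apply Lemma 4.3. ∎

*Proof of Theorem 4.1.* We use induction on $n$; the case $n=0$ is trivial. If $y(W)\le|W|$ for all $W$, then Lemmas 4.2 and 4.4 give $Z/Z_{BP}\le2^{y(V)/3}\le2^{n/3}$.

Otherwise, choose a non-empty $W$ maximizing $D=y(W)/|W|$, so that $D>1$. Form a ferromagnet on $W$ by keeping only the edges inside $W\cup\{g\}$ and dividing their strengths by $D$. It satisfies the hypothesis of Lemma 4.4 and has total strength $|W|$. Its partition function is thus at most $2^{|W|/3}$, so its all-plus configuration has probability at least $2^{-|W|/3}$.

The indicator of this event is $\prod_{a\in W}(1+x_a)/2$, a non-negative combination of monomials. The original couplings and fields are at least as large as the new ones. By (F2),
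$$\mu(X_W\equiv+1)\ge2^{-|W|/3}.$$

Now clamp $W$ to $+1$ in the original model. This leaves a ferromagnet on $V\setminus W$, with partition function $Z'=Z\,\mu(X_W\equiv+1)$. Its BP problem is Eq. (2) restricted to beliefs that equal $+1$ with certainty on $W$, so $Z'_{BP}\le Z_{BP}$. By induction,
$$Z\le2^{|W|/3}Z'\le2^{n/3}Z'_{BP}\le2^{n/3}Z_{BP}.\qquad∎$$

## 5 Mean Field on Attractive Models

**Theorem 5.1.** [Sharp Bound for MF] Every attractive Ising model, with arbitrary fields, satisfies
$$\log Z-\log Z_{MF}\le\frac12\sum_aH(X_a).$$
In particular, $Z\le2^{n/2}Z_{MF}$.

In this section we use labels $\{0,1\}$. Up to a constant, $\theta(x)=\sum\alpha_ax_a+\sum K_{ab}x_ax_b$ with $K\ge0$. Put $p_a=\mathbb EX_a$ and $p_{ab}=\mathbb EX_aX_b$, and let $\eta$ be the binary entropy function.

**Lemma 5.2.** [Merging Two Posteriors] For every $a$ there is a step function $f_a:[0,1]\to[0,1]$ with
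$$\int_0^1f_a=p_a,\qquad\int_0^{p_b}f_a\ge p_{ab}\quad\text{for all }b\ne a,$$
$$\int_0^1\eta(f_a)\ge H(X_a\mid X_{<a})+H(X_a\mid X_{>a})-H(X_a).$$

*Proof.* Let $f^<$ be the non-increasing step function whose value at a uniform point of $[0,1]$ has the law of $\mathbb E[X_a\mid X_{<a}]$. Put $P^<(s)=\int_0^sf^<$. Then $P^<(1)=p_a$ and $\int_0^1\eta(f^<)=H(X_a\mid X_{<a})$.

For $b<a$, the number $p_{ab}$ is the integral of $\mathbb E[X_a\mid X_{<a}]$ over the event $X_b=1$. This event has probability $p_b$, so $p_{ab}\le P^<(p_b)$. Define $f^>$ and $P^>$ in the same way from $X_{>a}$.

Let $f_a$ and $\tilde f$ be the derivatives of the piecewise linear functions $\max(P^<,P^>)$ and $\min(P^<,P^>)$. Both have integral $p_a$, and the first two claims follow. Except at finitely many points, $(f_a,\tilde f)$ is a permutation of $(f^<,f^>)$. Hence
$$\int_0^1\eta(f_a)=\int_0^1\eta(f^<)+\int_0^1\eta(f^>)-\int_0^1\eta(\tilde f).$$
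By Jensen's inequality, the last integral is at most $\eta(p_a)=H(X_a)$. ∎

*Proof of Theorem 5.1.* The MF objective on $[0,1]^V$ is
$$L(m)=\sum_a\big(\alpha_am_a+\eta(m_a)\big)+\sum_{\{a,b\}\in E}K_{ab}m_am_b.$$
Let $u\in[0,1]^V$ and $v\in\{0,1\}^V$, and let $u\vee v$ and $u\wedge v$ be their coordinate-wise maximum and minimum. Since $K\ge0$, the two-term rearrangement inequality gives
$$2\log Z_{MF}\ge L(u\vee v)+L(u\wedge v)\ge\sum_a\big(\alpha_a(u_a+v_a)+\eta(u_a)\big)+\sum_{\{a,b\}\in E}K_{ab}(u_av_b+v_au_b).$$
Take $u_a=f_a(s)$ and $v_a=\mathbf 1\{s\le p_a\}$, and integrate over $s\in[0,1]$. Lemma 5.2 and the chain rule, applied in both orders, give
$$2\log Z_{MF}\ge2\,\mathbb E_\mu\theta+2H(\mu)-\sum_aH(X_a).$$
Eq. (1) completes the proof. ∎

## 6 Tree Re-Weighting on Ferromagnets

We return to labels $\pm1$. Two uniform signs with correlation $c$ have mutual information $\iota(c)=\log2-\eta(\frac{1+c}2)$. Define
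$$\kappa=\max_{0\le c\le1}\big[\iota(\sqrt c)-\iota(c)\big]\approx0.149.$$

**Theorem 6.1.** [Sharp Bound for TRW] Every ferromagnet satisfies $Z_{TRW}\le e^{\kappa n}Z$.

*Proof.* See Appendix B, which uses the next lemma. ∎

**Lemma 6.2.** [Realizing Correlations] Let $c\in[0,1]^E$, and let $F$ be a maximum-weight forest for $c$. Every zero-field ferromagnet on $G$ satisfies
$$\log Z\ge\sum_{e\in E}J_ec_e+n\log2-\sum_{e\in F}\iota(\sqrt{c_e}).$$

*Proof.* Start with the nodes of $V$ as leaves of level 1. Take the edges of $F$ with $c_e>0$ in decreasing order of $c_e$. For each, join the two current trees containing its endpoints under a new root of level $c_e$.

Give the final roots independent uniform signs. Pass the signs down through independent symmetric channels, using correlation $\sqrt{\ell/\ell'}$ between a parent of level $\ell$ and a child of level $\ell'\ge\ell$. Let $\nu$ be the law of the leaves.

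A leaf has correlation $\sqrt\ell$ with an ancestor of level $\ell$. The correlation of two leaves is the level of their lowest common ancestor, or zero if they have none. By maximality of $F$, the endpoints of an edge $e$ with $c_e>0$ are joined in $F$ by edges of weight at least $c_e$. Hence $\mathbb E_\nu x_ax_b\ge c_{ab}$ on every edge.

List the leaves in depth-first order and apply the chain rule to $H(\nu)$. The first leaf of each tree contributes $\log2$. Every other leaf is the first leaf of the right subtree of exactly one internal node, say of level $c_e$. Given the sign at that node, the leaf is independent of all earlier leaves. It therefore contributes at least $\log2-\iota(\sqrt{c_e})$. Insert $\nu$ in Eq. (1) and use $J\ge0$. ∎

**Corollary 6.3.** [Error of the Chow–Liu Tree] For every zero-field ferromagnet, some tree-structured distribution $\mu_T$ satisfies $KL(\mu\|\mu_T)\le\kappa(n-1)$.

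*Proof.* Complete the graph with zero couplings. Let $c$ be the true correlations, which are non-negative by (F2), and let $T$ be a maximum spanning tree for $c$. Lemma 6.2 and Eq. (1) give $H(\mu)\ge n\log2-\sum_T\iota(\sqrt{c_e})$. The tree distribution with the same edge marginals has $KL(\mu\|\mu_T)=n\log2-\sum_T\iota(c_e)-H(\mu)$ (Chow & Liu, 1968). Combining the two gives the claim. ∎

## 7 Extremal Models

The quantities $Z$, $Z_{BP}$ and $Z_{MF}$ multiply over connected components. In Sections 7.1 and 7.2 a penalty $\beta$ tends to infinity. The entropy terms are bounded and continuous, so the optimal beliefs accumulate at beliefs with zero expected penalty. The variational optimum thus converges to the largest entropy term among those beliefs.

### 7.1 Disjoint Triangles

Take a triangle with $q$ labels and $\theta_{ab}=-\beta\,\mathbf 1\{x_a\ne x_b\}$. Then $Z\to q$. Beliefs with zero penalty have three equal node marginals, of entropy $H_0$ say, and mutual information $H_0$ on each edge. Their entropy term is $3H_0-3H_0=0$, so $Z_{BP}\to1$.

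For $n/3$ disjoint triangles, $Z/Z_{BP}\to q^{n/3}$. Thus Theorem 4.1 is sharp, and the constant in Theorem 3.1 cannot be less than $1/3$.

### 7.2 Disjoint Edges

For one binary edge with the same potential, $Z\to2$. A product distribution with zero penalty is a point mass, so $Z_{MF}\to1$. For $n/2$ disjoint edges, $Z/Z_{MF}\to2^{n/2}$, and Theorem 5.1 is sharp.

Attractivity is needed. For $\theta=-\beta(\sum_ax_a)^2$ with $n$ even, the same argument gives $Z/Z_{MF}\to\binom n{n/2}=2^{n-o(n)}$. So Theorem 3.1 has no analogue for MF.

### 7.3 Complete Graphs

Let $c\in(0,1)$ attain $\kappa$, and put $m=\sqrt c$ and $\beta=\operatorname{artanh}(m)/m$. Take the zero-field Curie–Weiss model, with $J_{ab}=\beta/n$ for all pairs. Its magnetization concentrates at $\pm m$, and (Ellis, 1985)
$$\log Z=n\big(\beta c/2+\log2-\iota(\sqrt c)\big)+o(n).$$
Symmetric beliefs with correlation $c$ on every edge give
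$$\log Z_{TRW}\ge(n-1)\big(\beta c/2-\iota(c)\big)+n\log2.$$
Hence $\log Z_{TRW}-\log Z\ge\kappa n-o(n)$. In this model the pair correlations tend to $c$ and $H(\mu)/n\to\log2-\iota(\sqrt c)$, so $\kappa$ is also optimal in Corollary 6.3.

## 8 Conclusions and Open Directions

On ferromagnets with non-negative fields, the worst-case factors per node of MF, BP and TRW are exactly $2^{1/2}$, $2^{1/3}$ and $e^\kappa$. They are approached by disjoint edges, disjoint triangles and complete graphs, respectively. BP retains a non-trivial one-sided guarantee on all pair-wise models, whereas MF does not. Three questions remain:

- Does $Z\le q^{n/3}Z_{BP}$ hold for every pair-wise model?
- Does Theorem 6.1 hold with the same constant for fields of mixed sign?
- Does Theorem 5.1 extend to log-supermodular factors of higher order?

## Appendix A. Proof of Lemma 4.3

For $0\le u<\log2$, let $\psi(u)=-\log(2e^{-u}-1)$. Then $\psi(0)=0$ and
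$$\psi'(u)=\frac2{2-e^u}\ge\frac2{1-u-u^2/2}\ge1+\frac1{(1-u)^2}.$$
The last inequality follows from the identity $(1-u-u^2/2)\big(1+(1-u)^2\big)=2(1-u)^2-u^4/2$. Integration gives $\psi(u)\ge2u+u^2/(1-u)$.

Take $u=y\log2$, so that $\psi(u)=-\log\varepsilon$. Since $u\ge2y/3\ge y/2$,
$$-\log_2\varepsilon\ge2y+\frac{yu}{1-u}\ge2y+\frac{2y^2/3}{1-y/2}.$$
Multiplying by $1/\rho-1=(1-y/2)/y$ gives
$$\varepsilon^{1/\rho-1}\le2^{-2+y/3}.\tag{4}$$

Put $z=2^{(1-y)/3}\in(1,2^{1/3})$. Then $\varepsilon=z^3-1$, and the right side of Eq. (4) equals $1/(2^{5/3}z)$. Also $1+z+1/z<3.1<2^{5/3}$. Therefore
$$\varepsilon^{1/\rho}\le(z-1)\,\frac{1+z+1/z}{2^{5/3}}\le z-1.$$
Finally,
$$\Big(\frac{1+\varepsilon^{1/\rho}}2\Big)^\rho\le(z/2)^\rho=2^{-(2+y)\rho/3}=2^{-2y/3}.\qquad∎$$

## Appendix B. Proof of Theorem 6.1

For a forest $F$, write $H_F(\tau)=\sum_aH(\tau_a)-\sum_{e\in F}I(\tau_e)$. This is the largest entropy of a distribution that agrees with $\tau$ on all nodes and on the edges of $F$. In particular, it is concave in $\tau$.

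**Zero field.** On the forest polytope, the objective of Eq. (2) is concave in $\tau$ and linear in $\rho$. The minimax theorem gives
$$\log Z_{TRW}=\max_\tau\Big[\langle\theta,\tau\rangle+\min_FH_F(\tau)\Big].$$
The bracket is concave and invariant under a global sign change. It therefore has a maximizer of the form $\tau_{ab}=(1+c_{ab}x_ax_b)/4$. Since $J\ge0$, we may take $c\ge0$. As $\iota$ is increasing, the minimum is attained at a maximum-weight forest $F$ for $c$. By Lemma 6.2,
$$\log Z_{TRW}=\sum_eJ_ec_e+n\log2-\sum_{e\in F}\iota(c_e)\le\log Z+\kappa(n-1).\tag{5}$$

**Non-negative fields.** We compare with the zero-field model on $G^+$. This step is a case of the clamping inequality of Weller & Domke (2016), and we include the argument.

Given beliefs $\tau$ on $G$, adjoin $x_g=+1$ and multiply all spins by a common independent uniform sign. This defines beliefs $\tau^+$ on $G^+$ with the same expected potential.

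Let $F^+$ be a forest of $G^+$, and put $F=F^+\cap E$. Apply the same operation to the distribution attaining $H_F(\tau)$. The result has entropy $\log2+H_F(\tau)$, and it agrees with $\tau^+$ on all nodes and on $F^+$. Hence $H_{F^+}(\tau^+)\ge\log2+H_F(\tau)$.

Average this over the optimal mixture of forests for $G^+$ and maximize over $\tau$. This gives $2Z_{TRW}(G)\le Z_{TRW}(G^+)$. Eq. (5), applied to the $n+1$ nodes of $G^+$, gives $Z_{TRW}(G^+)\le2e^{\kappa n}Z$. ∎
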